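# ESCAPE AND RECURRENCE OF THE HYBRID PROJECTION-PROXIMAL POINT ALGORITHM FOR MAXIMAL MONOTONE OPERATORS WITHOUT ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a maximal monotone operator has no zero, its exact proximal iterates with constant parameter tend to infinity in norm. We ask whether the relaxed and inertial hybrid projection-proximal point algorithm keeps this property. Under the usual conditions on the parameters it does in finite dimension. With bounded regularization parameters it also does, in any Hilbert space, for subdifferentials and, for general operators, along a set of indices of density one. In general it does not. In a separable infinite-dimensional space, for every positive relative error tolerance, there is an operator without zeros for which a sequence of iterates is dense in the whole space. The example has a constant regularization parameter, no inertia, and any prescribed constant relaxation factor in $[1,2)$.

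**Key words.** maximal monotone operator, proximal point, relative error, inertia, relaxation, infeasibility, recurrence, dense orbit

**AMS subject classifications.** 47H05, 47J25, 65K05, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\rightrightarrows H$ be maximal monotone, and write $J^A_\lambda=(I+\lambda A)^{-1}$ and $S=A^{-1}(0)$. Alvarez [1] added relaxation and inertia to the hybrid method of Solodov and Svaiter [16]. Given $x^{-1},x^0\in H$ and a tolerance $\sigma\in[0,1)$, his algorithm forms $y^k=x^k+\alpha_k(x^k-x^{k-1})$, accepts any pair $(p^k,u^k)$ with

$$u^k\in A(p^k),\qquad \|\lambda_ku^k+p^k-y^k\|\le\sigma\max\{\lambda_k\|u^k\|,\|y^k-p^k\|\},\tag{1.1}$$

and sets

$$x^{k+1}=y^k-t_ku^k,\qquad t_k=\rho_k\frac{\langle u^k,y^k-p^k\rangle}{\|u^k\|^2}.\tag{1.2}$$

(The variables of [1] are $v^k=\rho_ku^k$ and $z^k=y^k+\rho_k(p^k-y^k)$.) We call such a sequence $(x^k)$ a *run*. The parameters satisfy

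$$\lambda_k>0,\qquad 0<R_1\le\rho_k\le R_2<2,\qquad 0\le\alpha_k\le\alpha<1,\tag{1.3}$$

and one of the two conditions

$$\sum\alpha_k\|x^k-x^{k-1}\|^2<\infty,\tag{1.4}$$

$$(\alpha_k)\text{ is nondecreasing and }\ \alpha(1+\alpha)<(2/R_2-1)(1-\alpha)^2.\tag{1.5}$$

The first is the hypothesis of [1, Thm. 2.2], and the second follows from that of [1, Prop. 2.5]. Those results give weak convergence when $S\ne\emptyset$ and $\inf\lambda_k>0$. Later work on inertial relative-error methods, such as [2, 3, 8], also concerns solvable problems.

Here we suppose that $S=\emptyset$. Rockafellar [15] showed that proximal iterates are then unbounded, and [16] gives the same conclusion for the hybrid method. For exact iterations more is known. By results of Bruck and Reich [10] and of Baillon, Bruck, and Reich [5], the orbits of $(1-\rho)I+\rho J^A_\lambda$, $0<\rho<2$, *escape*:

$$\|x^k\|\to\infty.$$

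Summable errors move an orbit by a bounded amount, so they preserve escape. Thus every sufficiently late iterate reveals that something is wrong with the problem. The asymptotic behavior of divergent iterates is also the basis of infeasibility detection in splitting methods; see [6].

The gap between unboundedness and escape is real. Edelstein [12] found an affine isometry of $\ell^2$ with an unbounded orbit that returns arbitrarily close to its origin. The results just quoted say that averaging removes this phenomenon. Relative errors cannot destroy weak convergence in the solvable case, and it is natural to ask whether they can destroy escape in the unsolvable one. We have not found this question in the literature.

The answer depends on the dimension. Escape holds when $\dim H<\infty$. In any dimension, if

$$0<\inf\lambda_k\le\sup\lambda_k<\infty,\tag{1.6}$$

returns to a bounded set have density zero. They eventually cease if $A$ is a subdifferential, or if the iteration is exact with constant parameters satisfying (1.5). Our main result, Theorem 4.1, shows that they need not cease in general. For every $\sigma>0$, already the original method of [16], with $\lambda_k\equiv1$, can generate a dense subset of $\ell^2$, even with relative errors tending to zero.

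Section 2 proves the positive results. Section 3 constructs a mechanism that uses relative errors to turn a very small velocity into a very large one and then extinguishes itself. Section 4 combines it with rotations of Edelstein's type to obtain the dense run. Standard facts on maximal monotone operators are taken from [9].

## 2. Escape of the relaxed and inertial iterates

**THEOREM 2.1.** *Suppose $S=\emptyset$, and let $(x^k)$ be a run satisfying* (1.3) *and either* (1.4) *or* (1.5).

(i) *If $\dim H<\infty$ and $\sum\lambda_k=\infty$, then $\langle a,x^k\rangle\to\infty$ for some $a\in H$. In particular, $\|x^k\|\to\infty$.*

(ii) *Under* (1.6), *$\#\{k<n:\|x^k\|\le R\}=o(n)$ for every $R>0$.*

(iii) *Under* (1.6), *if $A=\partial f$ with $f$ closed, proper, and convex, then $\|x^k\|\to\infty$.*

(iv) *If $\sigma=0$ and $\alpha_k\equiv\alpha$, $\rho_k\equiv\rho$, $\lambda_k\equiv\lambda$ satisfy* (1.5), *then $\|x^k\|\to\infty$.*

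*Proof.* Since $S=\emptyset$, no $u^k$ vanishes. Put

$$d^k=x^k-x^{k-1},\qquad s^k=t_ku^k,\qquad E_n=\sum_{k<n}\|s^k\|^2.$$

Then

$$d^{k+1}=\alpha_kd^k-s^k,\qquad \langle s^k,y^k-p^k\rangle=\|s^k\|^2/\rho_k.\tag{2.1}$$

The letters $c,C$ denote positive constants independent of the indices. By [1, Lem. 2.1], $c\lambda_k\le t_k\le C\lambda_k$ and $\|y^k-p^k\|\le C\|s^k\|$.

We use the weights $b_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots$ of Attouch and Cabot [4]. They satisfy $b_k=1+\alpha_kb_{k+1}$ and $1\le b_k\le1/(1-\alpha)$. With $\hat x^k=x^{k-1}+b_kd^k$ and $h_k=b_{k+1}t_k$, we have

$$\hat x^{k+1}=\hat x^k-h_ku^k,\qquad \hat x^k-y^k=\alpha_k(b_{k+1}-1)d^k.$$

Setting $\Delta_k=2h_k\langle u^k,\hat x^k-p^k\rangle-h_k^2\|u^k\|^2$, we obtain for every $q\in H$

$$\|\hat x^{k+1}-q\|^2=\|\hat x^k-q\|^2-\Delta_k-2h_k\langle u^k,p^k-q\rangle.\tag{2.2}$$

**LEMMA 2.2.** *For all $n$,*

$$\sum_{k<n}\Delta_k\ge cE_n-C,\tag{2.3}$$

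$$\|d^n\|^2+\sum_{k<n}\big(|\Delta_k|+\|x^k-p^k\|^2+\|\hat x^k-p^k\|^2+\|\hat x^{k+1}-p^k\|^2\big)\le C(1+E_n).\tag{2.4}$$

*If $\alpha_k\equiv\alpha$ satisfies* (1.5), *the constant $C$ in* (2.3) *can be replaced by $C'\|d^0\|^2$, where $C'$ depends only on $\alpha$ and $R_2$.*

*Proof.* From $\|d^{k+1}\|\le\alpha\|d^k\|+\|s^k\|$ we get

$$\Big(\sum_{k\le n}\|d^k\|^2\Big)^{1/2}\le\frac{\|d^0\|+\sqrt{E_n}}{1-\alpha}.\tag{2.5}$$

Each summand in (2.4) is at most $C(\|s^k\|^2+\|d^k\|^2)$, so (2.4) follows. Let $g_k=b_k(b_k-1)\|d^k\|^2$. By (2.1),

$$\begin{aligned}\Delta_k&=b_{k+1}(2/\rho_k-1)\|s^k\|^2+b_{k+1}(b_{k+1}-1)\big(\alpha_k^2\|d^k\|^2-\|d^{k+1}\|^2\big)\\&=b_{k+1}\big[(2/\rho_k-1)\|s^k\|^2-\alpha_k(1+\alpha_k)\|d^k\|^2\big]+g_k-g_{k+1}.\end{aligned}$$

Under (1.4), $g_n\le C\alpha_n\|d^n\|^2$ is bounded, and summation gives (2.3).

Under (1.5) we may take $\alpha=\lim\alpha_k$, so that $b_k\uparrow b:=1/(1-\alpha)$. Fix $n$. Let $\tilde d^k=d^k$ for $k\le n$ and $\tilde d^{k+1}=\alpha_k\tilde d^k$ for $k\ge n$. The identity above, with $s^k$ replaced by $0$ for $k\ge n$, gives $g_n=\sum_{k\ge n}b_{k+1}\alpha_k(1+\alpha_k)\|\tilde d^k\|^2$. The bound (2.5) applies to the whole sequence $(\tilde d^k)$. Hence

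$$\sum_{k<n}\Delta_k\ge(2/R_2-1)\sum_{k<n}b_{k+1}\|s^k\|^2-b\,\frac{\alpha(1+\alpha)}{(1-\alpha)^2}\big(\|d^0\|+\sqrt{E_n}\big)^2.$$

The strict inequality in (1.5) now yields (2.3) and the last assertion. ∎

Summing (2.2), we find, with constants independent of $q$,

$$\|\hat x^n-q\|^2+cE_n+2\sum_{k<n}h_k\langle u^k,p^k-q\rangle\le\|\hat x^0-q\|^2+C.\tag{2.6}$$

Let $\Lambda=\{a\in H:\langle a,w\rangle\le0\text{ for all }w\in\operatorname{ran}A\}$. For $a\in\Lambda$, induction in (2.1) gives $\langle a,d^{k+1}\rangle\ge|\langle a,s^k\rangle|-\alpha^{k+1}|\langle a,d^0\rangle|$. Therefore

$$a\in\Lambda\ \text{ and }\ \sum|\langle a,s^k\rangle|=\infty\quad\Longrightarrow\quad\langle a,x^k\rangle\to\infty.\tag{2.7}$$

(i) As in the ergodic analysis of [14], consider $\bar p^n=\tau_n^{-1}\sum_{k<n}h_kp^k$, where $\tau_n=\sum_{k<n}h_k\to\infty$. For $w\in A(q)$, monotonicity and (2.6) give $\limsup\langle w,\bar p^n-q\rangle\le0$. By maximality, a cluster point of $(\bar p^n)$ would be a zero of $A$. Thus $\|\bar p^n\|\to\infty$, and all cluster points of $\bar p^n/\|\bar p^n\|$ lie in $\Lambda$. If $\Pi$ is the orthogonal projection onto the span of $\Lambda$, it follows that $\|\bar p^n-\Pi\bar p^n\|=o(\|\bar p^n\|)$.

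Suppose that $\sum|\langle a,s^k\rangle|<\infty$ for all $a\in\Lambda$. Then $(\Pi\hat x^k)$ is bounded. By (2.4), $\|\Pi\bar p^n\|\le C(1+\sqrt{E_n})$. Hence $\|\bar p^n\|\le C(1+\sqrt{E_n})$, and so $E_n\to\infty$. On the other hand,

$$\sum_{k<n}h_k\langle u^k,p^k-\bar p^n\rangle=\frac1{2\tau_n}\sum_{k,l<n}h_kh_l\langle u^k-u^l,p^k-p^l\rangle\ge0.$$

Taking $q=\bar p^n$ in (2.6) therefore gives

$$\|\hat x^n\|^2+cE_n\le C+2\langle\hat x^n-\hat x^0,\bar p^n\rangle\le C+\big(C+o(1)\|\hat x^n\|\big)\big(1+\sqrt{E_n}\big).$$

This forces $(E_n)$ to be bounded, a contradiction. We conclude by (2.7).

(ii) The closure of $\operatorname{ran}A$ is convex. If it does not contain $0$, some $a$ satisfies $\langle a,w\rangle\le-1$ on $\operatorname{ran}A$, and (2.7) gives escape. This case is thus settled for both (ii) and (iv).

Otherwise, given $\varepsilon>0$, choose $q^0$ such that $A(q^0)$ contains a vector of norm at most $\varepsilon$. Let $q^{k+1}=J^A_{h_k}q^k$ and $w^k=(q^k-q^{k+1})/h_k\in A(q^{k+1})$. By monotonicity, $\|w^k\|\le\varepsilon$ for all $k$. Expanding the square and using $\langle u^k-w^k,p^k-q^{k+1}\rangle\ge0$, we get

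$$\|\hat x^{k+1}-q^{k+1}\|^2\le\|\hat x^k-q^k\|^2-\Delta_k+2h_k\langle w^k,\hat x^k-p^k\rangle.$$

Lemma 2.2 and (1.6) yield $cE_n\le C+\|\hat x^0-q^0\|^2+C\varepsilon\sqrt{n(1+E_n)}$, with $c,C$ independent of $\varepsilon$. Thus

$$E_n=o(n).\tag{2.8}$$

The graph of $A$ is sequentially weak-strong closed and $S=\emptyset$. So the values of $A$ on the ball of radius $R+1$ are bounded away from $0$, and there is $c_R>0$ such that

$$\|x^k\|\le R\quad\Longrightarrow\quad\|x^k-p^k\|^2+\|s^k\|^2\ge c_R.\tag{2.9}$$

Now (ii) follows from (2.4), (2.8), and (2.9).

(iii) We use the Moreau envelope $f_\mu(x)=\min_q\{f(q)+\|x-q\|^2/(2\mu)\}$ as a Lyapunov function, a device familiar from [11]. Let $q$ attain $f_\mu(\hat x^k)$, and put $\theta_k=h_k/(h_k+\mu)$. Test $f_\mu(\hat x^{k+1})$ with $(1-\theta_k)q+\theta_kp^k$. Convexity, the inequality $f(p^k)\le f(q)+\langle u^k,p^k-q\rangle$, and (2.2) give

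$$2\mu f_\mu(\hat x^{k+1})\le2\mu f_\mu(\hat x^k)-\Delta_k+\theta_k\big(|\Delta_k|+\|\hat x^{k+1}-p^k\|^2\big).\tag{2.10}$$

For $\mu$ large, $\sup\theta_k$ is small, and Lemma 2.2 gives $2\mu f_\mu(\hat x^n)+cE_n\le C$.

Suppose that $(x^n)$ has a bounded subsequence. Along it, $\|\hat x^n\|\le C(1+\sqrt{E_n})$. Since $f_\mu$ has an affine minorant, the nondecreasing sequence $(E_n)$ is bounded. By (2.4) and (2.10), $\hat x^k-p^k\to0$, $\hat x^k-x^k\to0$, and $f_\mu(\hat x^k)$ has a limit $\ell\in[-\infty,\infty)$.

Inequality (2.6) implies $\liminf f(p^k)\le\inf f$, so $\ell\le\inf f=\inf f_\mu$. By weak lower semicontinuity, a weak cluster point of $(x^n)$ minimizes $f_\mu$, and hence $f$. This contradicts $S=\emptyset$.

(iv) We may assume (2.8). Here $s^k=\rho(y^k-p^k)=\rho\lambda u^k$. Hence the forward differences of $x^k,y^k,p^k,s^k$ again satisfy (2.1), which is all that was used for (2.2) and (2.3). Moreover, $\langle u^{k+1}-u^k,p^{k+1}-p^k\rangle\ge0$ and $\hat x^{k+1}-\hat x^k=-bs^k$. Applying (2.2) with $q=0$ and the last assertion of Lemma 2.2 to the differences, starting at index $m$, gives

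$$b^2\|s^n\|^2\le b^2\|s^m\|^2+C'\|d^{m+1}-d^m\|^2\qquad(n\ge m).$$

By (2.5) and (2.8), the right-hand side has lower limit $0$. Thus $s^n\to0$, whence $d^n\to0$ and $x^n-p^n\to0$. Escape follows from (2.9). ∎

## 3. Amplification of a small velocity by relative errors

Relations (2.8) and (2.9) show what a recurrent run has to do. Its velocity tends to zero on average, but must be restored at each return. The coordinates used to restore it must themselves be back in a bounded set at that moment. This section builds such coordinates.

Fix $0<\delta\le1/100$. We need some freedom at each step in order to satisfy (1.2) later, and we keep it in the form of a parameter $\nu_k\in[-\delta,\delta]$.

A *program of length $T$* in a real Hilbert space assigns to each $(\nu_0,\dots,\nu_{T-1})\in[-\delta,\delta]^T$ vectors $x^0=0,x^1,\dots,x^T$ and $p^0,\dots,p^{T-1}$ such that:

- $(p^k,x^{k+1})$ is a continuous function of $\nu_0,\dots,\nu_k$ alone;
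- with $u^k:=x^k-x^{k+1}$, the set $\{(p^k,u^k):k<T\}\cup\{(0,0)\}$ is monotone.

The *defect* of step $k$ is

$$r^k=p^k-x^{k+1}+\nu_ku^k=p^k+(1+\nu_k)u^k-x^k.\tag{3.1}$$

A program can be multiplied by a positive scalar or preceded by steps of rest, $p^k=u^k=0$. An orthogonal sum of programs of equal length, driven by the same $\nu_k$, is a program.

**PROPOSITION 3.1.** *For all $\varepsilon,M>0$ there is a program in $\ell^2$, of some length $T$, such that for every choice of the $\nu_k$,*

$$\|r^k\|^2\le\delta^2(\|u^k\|^2+\varepsilon^2)\quad(k<T),\qquad p^{T-1}=r^{T-1}=0,\qquad\|u^{T-1}\|\ge M.$$

*Proof.* We superpose many copies of the following pulse. It is charged during its first half, moves with a small relative defect during its second half, and is extinguished in a negligible fraction of its lifetime.

**LEMMA 3.2.** *There are integers $L_n=o(n)$ such that, for every sufficiently large $n$, some program of length $2n$ in $\ell^2$ satisfies, for every choice of the $\nu_k$:*

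(a) *$\|r^k\|\le2$ for $k<n$;*

(b) *$\|r^k\|\le(\delta/2)\|u^k\|$ for $n\le k<2n$;*

(c) *$\|u^k\|\ge e^{-5}$ for $n\le k\le2n-L_n$;*

(d) *$p^{2n-1}=r^{2n-1}=0$ and $\|u^{2n-1}\|\ge7^{-n}$.*

*Proof.* Put

$$\omega=n^{-1/2},\qquad\beta=\omega^{5/3},\qquad\kappa_k=\max\{\omega^2,4e^{-\beta(2n-k)}\},\qquad z_k=\kappa_k+i\omega,$$

and $L_n=\lceil\beta^{-1}\log(4/\omega^2)\rceil=O(n^{5/6}\log n)$. Then $\omega\le|z_k|\le5$, and $\kappa_k=\omega^2$ for $k\le2n-L_n$. Throughout, $n$ is large, in particular $L_n\le n/2$, and all estimates are uniform in $k$ and the $\nu_k$.

*Step 1: a planar rotation with increasing damping.* We define complex numbers $X_0,\dots,X_{2n-1}$. For $k\le2n-2$ we write

$$U_k=X_k-X_{k+1},\qquad P_k=U_k/z_k,\qquad F_k=P_k-X_{k+1}.$$

For $k\le n$, let $X_k=k\omega(1+z)^{-k}$, where $z=\omega^2+i\omega$. Since $1\le|1+z|^2\le1+4\omega^2$, we have $|X_k|\le1/\omega$ and $|X_n|\ge e^{-2}/\omega$. For $k<n$, direct computation gives

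$$F_k=-\frac\omega z(1+z)^{-k},\qquad\frac{P_k}{F_k}=1-(k+1)\frac z{1+z}.$$

The argument of $z/(1+z)$ tends to $\pi/2$. Consequently

$$e^{-3}\le|F_k|\le1,\qquad|F_k|\le2|P_k|,\qquad|U_k|\le2\qquad(k<n).\tag{3.2}$$

For $n\le k\le2n-2$, let

$$X_{k+1}=\frac{1+\nu_kz_k}{1+(1+\nu_k)z_k}X_k.$$

Then $X_{k+1}=(1+\nu_kz_k)P_k$, $F_k=-\nu_kU_k$, and

$$\Big|\frac{X_{k+1}}{X_k}\Big|^2=1-\frac{2\kappa_k+(1+2\nu_k)|z_k|^2}{|1+(1+\nu_k)z_k|^2}.$$

The ratio $|X_{k+1}/X_k|$ always lies in $[1/7,1]$. It is at most $1/2$ when $\kappa_k\ge2$, and at least $(1-4\omega^2)^{1/2}$ when $\kappa_k=\omega^2$. In particular,

$$|U_k|\ge e^{-4}-o(1)\qquad(n\le k\le2n-L_n).\tag{3.3}$$

For all $k\le2n-2$ we have $P_k\ne0$, $|F_k|\le2|P_k|$, and $|X_{k+1}|\le3|P_k|$.

*Step 2: lifting.* The pairs $(P_k,U_k)$ need not form a monotone set, because the damping varies. We repair this by moving the plane slowly through a larger space, so that very different dampings act on almost orthogonal vectors. We use a curve with Gaussian correlations; such curves appear in the counterexamples to strong convergence of [7, 13].

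Consider complex $L^2$ of the standard Gaussian measure on $\mathbb R$, as a real Hilbert space, and let $\gamma_k(\chi)=e^{i\beta k\chi}$. The complex inner product of $\gamma_k$ and $\gamma_l$ is $e^{-\beta^2(k-l)^2/2}$. Let $W$ be multiplication by $i\beta\chi\,\mathbf 1_{\{|\beta\chi|\le\omega/2\}}$. This operator is skew, and

$$\|(z_k-W)^{-1}\|\le\frac2{|z_k|},\quad\|W\gamma_k\|\le\beta,\quad\|W^2\gamma_k\|\le2\beta^2,\quad\|\gamma_{k+1}-\gamma_k-W\gamma_k\|=O(\beta^2).$$

The last estimate uses Taylor's formula and the Gaussian tail beyond $|\chi|=\omega^{-2/3}/2$. Define

$$x^k=X_k\gamma_k\quad(k\le2n-1),\qquad p^k=(z_k-W)^{-1}u^k\quad(k\le2n-2).$$

At the last step take $p^{2n-1}=0$ and $u^{2n-1}=x^{2n-1}/(1+\nu_{2n-1})$. The required continuous dependence is clear, and (d) follows from Step 1.

For $k\le2n-2$,

$$\begin{aligned}u^k&=U_k\gamma_k-X_{k+1}(\gamma_{k+1}-\gamma_k)\\&=(z_k-W)P_k\gamma_k+F_kW\gamma_k-X_{k+1}(\gamma_{k+1}-\gamma_k-W\gamma_k).\end{aligned}$$

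Hence

$$p^k=P_k\gamma_k+F_k(z_k-W)^{-1}W\gamma_k+O\big(|X_{k+1}|\beta^2/\omega\big).\tag{3.4}$$

For $k\ge n$ we have $|F_k|\le\delta|z_k||P_k|$, and therefore

$$\|p^k-P_k\gamma_k\|\le3\delta\beta|P_k|\qquad(n\le k\le2n-2).\tag{3.5}$$

For $k<n$, insert $(z-W)^{-1}W=W/z+(z-W)^{-1}W^2/z$ in (3.4). This gives

$$p^k=P_k\big[\gamma_k+a_k(\gamma_{k+1}-\gamma_k)+O(\omega^{4/3})\big],\qquad a_k=F_k/U_k,\quad|a_k|\le2/\omega.\tag{3.6}$$

Since $\|\gamma_{k+1}-\gamma_k\|\le\beta=o(\omega)$, in both cases $\|p^k\|=(1+o(1))|P_k|$.

For $k<n$, (3.2) and (3.4) give $r^k=(F_k+\nu_kU_k)\gamma_k+o(1)$, which proves (a). For $n\le k\le2n-2$ we have $F_k+\nu_kU_k=0$. Thus both $r^k$ and $u^k-U_k\gamma_k$ are $O(\beta|P_k|)=o(|U_k|)$. This proves (b) and, by (3.3), also (c).

*Step 3: monotonicity.* For $k\le2n-2$ we have $u^k=\kappa_kp^k+(i\omega-W)p^k$, and $i\omega-W$ is skew. Hence $\langle u^k,p^k\rangle=\kappa_k\|p^k\|^2\ge0$. For $k<l\le2n-2$,

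$$\langle u^k-u^l,p^k-p^l\rangle=\kappa_k\|p^k\|^2+\kappa_l\|p^l\|^2-(\kappa_k+\kappa_l)\langle p^k,p^l\rangle.$$

This is nonnegative if $\kappa_k=\kappa_l$. Otherwise it suffices to show that the angle $\phi$ between $p^k$ and $p^l$ satisfies

$$\cos\phi\le\frac{2\sqrt{\kappa_k\kappa_l}}{\kappa_k+\kappa_l}=\frac1{\cosh y},\qquad y:=\tfrac12\log\frac{\kappa_l}{\kappa_k}\le\log\frac2\omega.\tag{3.7}$$

Suppose first that $k<n$. Since $\kappa_l>\omega^2$, we have $l>3n/2$. The inner products of $\gamma_l$ with $\gamma_k$ and $\gamma_{k+1}$ are then at most $e^{-n^{1/3}/8}$. By (3.5) and (3.6), $\cos\phi=O(\omega^{4/3})$. As $1/\cosh y\ge\omega/2$, (3.7) holds.

Suppose next that $k\ge n$. Put $s=\beta(l-k)\ge\beta$, so that $y\le s/2$, and let

$$G(t)=\arccos\frac1{\cosh t}=\int_0^t\frac{d\xi}{\cosh\xi}.$$

Since $e^{-s^2/2}\le1/\cosh s$, the angle between $P_k\gamma_k$ and $P_l\gamma_l$ is at least $G(s)$. By (3.5), $\phi\ge G(s)-8\delta\beta$. If $s\le1$, then $G(s)-G(y)\ge s/(2\cosh1)\ge\beta/4$. If $s>1$, then $s\ge y+1/2$, and $G(s)-G(y)\ge\frac12e^{-y-1/2}\ge\omega/7$. Both bounds exceed $8\delta\beta$. Thus $\phi\ge G(y)$, which is (3.7).

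There remains the pair $(0,u^{2n-1})$. It is monotonically related to all the others if

$$\|u^{2n-1}\|\le\kappa_k\|p^k\|\qquad(k\le2n-2).\tag{3.8}$$

If $\kappa_k\ge2$, this follows from $|X_{2n-1}|\le|X_{k+1}|\le1.05|P_k|$. If $\kappa_k<2$, at least $1/(2\beta)$ indices $j$ with $k<j\le2n-2$ have $\kappa_j\ge2$. By Step 1,

$$|X_{2n-1}|\le2^{-1/(2\beta)}|X_{\max\{k+1,n\}}|=O\big(2^{-1/(2\beta)}|P_k|/\omega\big)=o(\omega^2|P_k|).$$

So (3.8) holds in this case too. ∎

To prove the proposition, fix an integer $m\ge(8e^5/\delta)^2$. Choose $j_0$ such that Lemma 3.2 applies, with $L_n\le2^{-m}n$, whenever $n\ge2^{j_0}$. Let $j_1>j_0$ and $T=2^{j_1+1}$. For $j_0\le j\le j_1$, take the pulse with $n=2^j$, multiply it by

$$v_j=\frac{\delta\varepsilon}4\,2^{\lfloor(j_1-j)/m\rfloor},$$

and precede it by rest so that it has length $T$. Form the orthogonal sum of these programs.

Pulse $j$ is in its first half exactly when $2^j<T-k\le2^{j+1}$. So at any step at most one pulse is in its first half. By (b), the others have total defect at most $(\delta/2)\|u^k\|$.

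If pulse $j$ is in its first half, its defect is at most $2v_j$. When $j>j_1-m$, this equals $\delta\varepsilon/2$. When $j\le j_1-m$, the pulses $j+1,\dots,j+m$ are all in the range covered by (c), and their multipliers are at least $v_j/2$. Then $\|u^k\|\ge e^{-5}\sqrt m\,v_j/2$, so $2v_j\le(\delta/2)\|u^k\|$. This proves the bound on $r^k$.

Finally, (d) gives $p^{T-1}=r^{T-1}=0$ and $\|u^{T-1}\|\ge7^{-2^{j_0}}v_{j_0}$. Since $j_0$ is fixed, this exceeds $M$ when $j_1$ is large. ∎

## 4. A dense sequence of iterates

**THEOREM 4.1.** *Let $H$ be separable and infinite-dimensional, and let $\sigma\in(0,1)$, $\lambda>0$, and $\rho\in[1,2)$. There exist a maximal monotone operator $A$ without zeros and a run of* (1.1)–(1.2), *with $\alpha_k\equiv0$, $\lambda_k\equiv\lambda$, and $\rho_k\equiv\rho$, such that $\{x^k:k\ge0\}$ is dense in $H$. Moreover, $t_k\equiv\rho\lambda$ and*

$$\frac{\|\lambda u^k+p^k-x^k\|}{\lambda\|u^k\|}\to0.$$

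*If $\rho>1$, then $A$ can be taken single-valued and Lipschitz continuous on $H$.*

*Proof.* Write $H=\bigoplus_{j\ge1}H_j$ with $H_j=\mathbb C\oplus\ell^2$. Choose targets $\bar x^j\in H_1\oplus\dots\oplus H_{j-1}$, with $\bar x^1=0$, such that every point of $H$ is a cluster point of $(\bar x^j)$. Put $\delta_j=\min\{\sigma/2,1/(100j)\}$.

We first construct a maximal monotone operator $B$, integers $0=N_0<N_1<\cdots$, and sequences with $x^0=0$, $u^k\in B(p^k)$, $u^k\ne0$, and $x^{k+1}=x^k-u^k$. The errors $e^k:=p^k-x^{k+1}$ will satisfy

$$\langle e^k,u^k\rangle=0,\qquad\|e^k\|\le\delta_j\|u^k\|\qquad(N_{j-1}\le k<N_j),\tag{4.1}$$

and we shall have $\|x^{N_j}-\bar x^j\|\to0$.

*Step 1: the components.* For a maximal monotone operator $D$ and $|\nu|\le1/100$, the *free step* from $x$ is

$$p=J^D_{1+\nu}x,\qquad u=\frac{x-p}{1+\nu}\in D(p),\qquad x^+=x-u.$$

It has defect zero in the sense of (3.1) and is continuous in $\nu$. As a relaxed resolvent step with factor in $(0,2)$, it does not increase the distance to any zero of $D$.

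On $H_j$, the operator $B$ will be a product $D_j\times G_j$. The planar factor is

$$D_j(\xi)=i\omega_j\xi+2\varepsilon_j,\qquad\omega_j=2\pi/N_j.$$

As in Edelstein's example [12], it generates a slow rotation about a distant point, here $c_j=2i\varepsilon_j/\omega_j$. A free step has velocity $i\omega_j(\xi-c_j)/(1+i(1+\nu)\omega_j)$. It multiplies $\xi-c_j$ by

$$\frac{1+i\nu\omega_j}{1+i(1+\nu)\omega_j}=\exp\big(-i\omega_j+O(\omega_j^2)\big),$$

a number of modulus at most $1$. Suppose that $N_j$ exceeds a suitable absolute constant. Then free steps from $\xi^0=0$, with arbitrary $\nu_k$, satisfy

$$\varepsilon_j\le|\xi^k-\xi^{k+1}|\le2\varepsilon_j\quad(k<N_j),\qquad|\xi^{N_j}|\le C\varepsilon_j,\tag{4.2}$$

with $C$ absolute.

The $\ell^2$ component of $H_j$ will execute a program $\mathcal P_j$ from Proposition 3.1, ending at time $N_j$. Once it has been executed, we define $G_j$ as a maximal monotone extension of its pairs and $(0,0)$, with domain contained in the closed convex hull of their first components. Such an extension exists, and it is surjective because its domain is bounded [9, Chap. II]. By compactness, all vectors of $\mathcal P_j$ are bounded independently of the $\nu_k$. The same is therefore true of the domain of $G_j$.

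*Step 2: the rules and the parameters.* At step $k$, with $N_{j-1}\le k<N_j$, the components use a common value $\nu_k\in[-\delta_j,\delta_j]$ and move as follows.

- The planar components of $H_l$, $l\ge j$, take free steps.
- The $\ell^2$ components of $H_l$, $l>j$, rest at $0$. That of $H_j$ executes $\mathcal P_j$, preceded by rest so that its last step is $k=N_j-1$.
- The blocks $H_1,\dots,H_{j-1}$ take free steps if $k<N_j-1$. At $k=N_j-1$ they are *reset*: their velocity is chosen to bring them to $\bar x^j$, and their part of $p^k$ is any preimage of that velocity under the surjective operator $\prod_{l<j}(D_l\times G_l)$. This choice does not depend on $\nu_k$.

We fix all parameters, by induction on $j$, before generating the sequence. Suppose that $\varepsilon_l,\mathcal P_l,N_l$ have been chosen for $l<j$.

Under the rules above, the position of the first $j-1$ blocks at time $N_{j-1}$ is bounded in terms of these choices and the targets alone. So is their position at time $N_j-1$, because free steps do not increase the distance to the zero $(c_l,0)_{l<j}$. Each $D_l^{-1}$ is affine, and the domains of the $G_l$ are bounded in advance. Hence there is $C_j\ge1$, independent of $N_j$ and of all the $\nu_k$, that bounds the norms of the velocity and of the defect of the reset.

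Set

$$\varepsilon_j=\frac{2^{-j}}{1+N_{j-1}},\qquad M_j=\max\{C_j/\delta_j,\ jC_j^2\}.$$

Let $\mathcal P_j$ be given by Proposition 3.1 for $\delta_j,\varepsilon_j,M_j$, and let $T_j$ be its length. Choose $N_j\ge N_{j-1}+T_j$ large enough for (4.2).

*Step 3: the choice of $\nu_k$.* Suppose that $\nu_0,\dots,\nu_{k-1}$ have been chosen, with $N_{j-1}\le k<N_j$. The rules define $p^k$, $u^k$, and the total defect $r^k$ as functions of $\nu_k$. Their components in $H_l$, $l>j$, are $O((k+1)\varepsilon_l)$. So these functions take values in $H$ and are continuous. By (4.2), $u^k\ne0$. We claim that

$$\|r^k\|\le\delta_j\|u^k\|\qquad\text{for all }\nu_k\in[-\delta_j,\delta_j].$$

If $k<N_j-1$, only $\mathcal P_j$ contributes to the defect. The claim then follows from Proposition 3.1, since the planar component of $H_j$ has speed at least $\varepsilon_j$. If $k=N_j-1$, only the reset contributes, and $\|r^k\|\le C_j\le\delta_jM_j\le\delta_j\|u^k\|$.

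Now $e^k=r^k-\nu_ku^k$. By the claim, $\langle e^k,u^k\rangle$ is nonnegative at $\nu_k=-\delta_j$ and nonpositive at $\nu_k=\delta_j$. Choose $\nu_k$ so that it vanishes. Then $e^k$ is the component of $r^k$ orthogonal to $u^k$, and (4.1) holds.

This defines the whole sequence and all the $G_j$. Let $B$ be the Hilbert direct sum of the operators $D_j\times G_j$. It is monotone, and $u^k\in B(p^k)$ for every $k$. The resolvent of the $j$th block is nonexpansive and maps $0$ to a vector of norm at most $2\varepsilon_j$. Thus $I+B$ is onto, and $B$ is maximal.

*Step 4: density.* Let $k=N_j-1$. The defect is supported on the blocks being reset, so

$$|\nu_k|\,\|u^k\|^2=|\langle r^k,u^k\rangle|\le C_j^2,\qquad\text{whence}\qquad|\nu_k|\,\|u^k\|\le C_j^2/M_j\le1/j.$$

The last step of $\mathcal P_j$ has $p=r=0$. By (3.1), its final position is $\nu_k$ times its final velocity, and so has norm at most $1/j$. The first $j-1$ blocks are exactly at $\bar x^j$. Using (4.2) for the remaining planar components, we obtain

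$$\|x^{N_j}-\bar x^j\|\le\frac1j+C\varepsilon_j+2N_j\sum_{l>j}\varepsilon_l\longrightarrow0.$$

Therefore $(x^k)$ is dense in $H$.

*Step 5: the prescribed $\lambda$ and $\rho$.* Let $\mu=1-1/\rho$. For $\mu>0$, let $B_\mu=(I-J^B_\mu)/\mu$ be the Yosida approximation, which is maximal monotone and Lipschitz continuous. Put $B_0=B$. Define

$$A=\frac1{\rho\lambda}B_\mu,\qquad\tilde p^k=p^k+\mu u^k,\qquad\tilde u^k=\frac{u^k}{\rho\lambda}.$$

Then $\tilde u^k\in A(\tilde p^k)$ and $\lambda\tilde u^k+\tilde p^k-x^k=e^k$. By (4.1), $\|e^k\|\le2\delta_j\lambda\|\tilde u^k\|$. So the pairs $(\tilde p^k,\tilde u^k)$ satisfy (1.1), with relative errors tending to zero. Since $e^k\perp\tilde u^k$, formula (1.2) gives $t_k=\rho\lambda$, and its next iterate is $x^k-u^k=x^{k+1}$.

Thus $(x^k)$ is a run for $A$. If $A$ had a zero, the run would be bounded by [1, Thm. 2.2(i)]. Hence $S=\emptyset$. ∎

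**COROLLARY 4.2.** *Fix $\sigma\in(0,1)$ and a real Hilbert space $H$. The following are equivalent:*

(a) *For every maximal monotone operator on $H$ without zeros, every run satisfying* (1.3), (1.6), *and either* (1.4) *or* (1.5) *tends to infinity in norm.*

(b) $\dim H<\infty$.

*Proof.* Theorem 2.1(i) shows that (b) implies (a). If $\dim H=\infty$, apply Theorem 4.1 on a closed separable infinite-dimensional subspace, and use the zero operator on its orthogonal complement. ∎

*Remark 1.* For $\rho=1$, the dense run satisfies $x^{k+1}=x^k-\lambda\tilde u^k$. By orthogonality, it also satisfies $\|e^k\|\le\sigma\|x^k-\tilde p^k\|$. It is therefore a run of the hybrid proximal extragradient method [17, 14] as well, and that method too can fail to escape for every positive tolerance.

*Remark 2.* By Theorem 4.1, the exceptional set of indices in Theorem 2.1(ii) can be infinite for every $R>0$, and the condition $\sigma=0$ in Theorem 2.1(iv) cannot be weakened to relative errors tending to zero. The example selects its errors within the freedom allowed by (1.1), so it makes no assertion about a particular inner solver. It also does not cover a prescribed relaxation factor $\rho<1$ or a prescribed constant inertia $\alpha>0$.
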